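# Sharp Limits on the Penalty of Concave Local Scoring Rules in Normal Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal linear models with $n$ observations, known variance and flat priors, the multivariate Hyvärinen score reproduces AIC, with penalty 2 per parameter. We determine how far this penalty can be raised, exactly and for all designs at once, by a location-invariant homogeneous scoring rule generated by a concave function of $m$ derivatives of the predictive density. The rules need only be defined around normal mixtures. Every penalty in $[2,3)$ is attained with $m=3$. The constant 3 is asymptotically optimal whenever $3\le m=o(n)$, and the least $m$ that yields BIC is of exact order $n\log n$.

## 1 Introduction

A homogeneous proper scoring rule can compare Bayesian models whose priors are improper. The simplest such rule, applied to the whole sample, penalises complexity too lightly to be consistent. It is natural to hope that a better rule would supply a heavier penalty. We show that, for normal linear models with known variance, the standard concave construction allows a modest increase at little cost. Any further increase, valid for all designs, requires a number of derivatives at least proportional to the sample size.

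## 2 Model Selection with Improper Priors

Let $Y\sim\mathcal N(\mu,I_n)$, the known variance having been scaled to 1. Write $\varphi_\mu$ for this density and $\varphi=\varphi_0$. A linear model is a subspace $V\subseteq\mathbb R^n$, of dimension $p$, that is asserted to contain $\mu$. Let $P_V$ be the orthogonal projection onto $V$, and put $y_V=P_Vy$ and $y_\perp=y-y_V$. The flat prior on $V$ gives the predictive density
$$q_V(y)\propto e^{-R/2},\qquad R=|y_\perp|^2,$$
whose arbitrary scale leaves the Bayes factor undefined.

Dawid and Musio (2015) compare such densities by a proper scoring rule $S(y,q)$ that is *homogeneous*, that is, unaffected by rescaling $q$. For the rule of Hyvärinen (2005), $S_H=2\Delta\log q+|\nabla\log q|^2$, they obtain $S_H(y,q_V)=R+2p-2n$. This is AIC (Akaike, 1973). They recover a logarithmic penalty by scoring the observations one at a time, and they leave open the choice among homogeneous rules. Shao et al. (2019) extend this prequential method to more general models. They regard it as necessary for consistency, while noting that it depends on the ordering of the data.

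We say that $S$ *reproduces the penalty* $\lambda$ if, for some constant $c$,
$$S(y,q_V)=R+\lambda p+c\qquad\text{for all }y\text{ and all }V.\tag{1}$$
With $\lambda=\log n$ this would exhibit BIC (Schwarz, 1978) as an exact proper score of the improper predictive density, with no ordering of the data. The value $\lambda=3$, which will be critical here, arises for different reasons in the criterion of Cavanaugh (1999).

The available rules come from Parry et al. (2012), who construct proper local rules of every even order on the line from concave functions. Ehm and Gneiting (2012) treat order two in detail. Ehm (2011) gives the multivariate construction at that order, and relates it to the unbiased risk estimate of Stein (1981). We know of no earlier local rule satisfying (1) with $\lambda>2$, and of no earlier upper bound on $\lambda$.

## 3 Local Scoring Rules

### 3.1 Concave Generators

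We express the construction of Parry et al. (2012) in coordinates suited to normal errors. Define the Hermite polynomials by $\partial^\gamma\varphi=(-1)^{|\gamma|}\mathrm{He}_\gamma\,\varphi$. Let $\mathcal P_m$ be the polynomials on $\mathbb R^n$ of degree at most $m\ge1$, and let $\mathcal U$ be the affine space of linear functionals $u$ on $\mathcal P_m$ with $u(1)=1$. The normalised derivatives of a positive function $q$ at $y$ are encoded by the element $u_{q,y}\in\mathcal U$ with
$$u_{q,y}(\mathrm{He}_\gamma)=(-1)^{|\gamma|}\,\partial^\gamma q(y)/q(y),\qquad|\gamma|\le m.$$

If $q=\int\varphi_\mu\,\Pi(d\mu)$, then $u_{q,y}$ is expectation under the posterior law of the error $y-\mu$. This is the higher-order form of Tweedie's formula (see, e.g., Meng et al., 2021). In particular,
$$u_{\varphi_\mu,y}=\delta_{y-\mu},\qquad u_{q_V,y}=\mathcal N(y_\perp,P_V).$$

A *generator of degree* $m$ is a smooth concave function $h$ on an open convex set $\Omega\subseteq\mathcal U$ that contains all the functionals given by probability distributions. Its tangent plane at $u$ is a polynomial $K_u=\sum_\gamma a_\gamma(u)\mathrm{He}_\gamma\in\mathcal P_m$, characterised by
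$$h(v)\le v(K_u)\quad(v\in\Omega),\qquad h(u)=u(K_u).\tag{2}$$
The associated *concave rule of degree* $m$ is the Euler–Lagrange expression of $q\,h(u_q)$:
$$S(y,q)=\sum_{|\gamma|\le m}\partial_y^\gamma\{a_\gamma(u_{q,y})\}.$$
It is homogeneous, location-invariant and local of order at most $2m$. Its domain consists of the smooth positive $q$ for which $u_{q,y}\in\Omega$ for all $y$, and the functions $a_\gamma(u_{q,y})$ and their derivatives grow at most polynomially in $y$. We require the domain to contain every $q_V$. The generator may depend on $n$ in any way, and no uniformity of growth or rotational symmetry is assumed.

For a smooth, rapidly decreasing probability density $g$, integration by parts gives the expected score
$$S(g,q)=\int g(y)\,u_{g,y}(K_{u_{q,y}})\,dy.\tag{3}$$
By (2), the discrepancy $D(g,q)=S(g,q)-S(g,g)$ is non-negative for such $g$ in the domain, so $S$ is proper. The generator $h(u)=-|u(w)|^2$, where $w$ is the identity map, gives the strictly proper rule $S_H$.

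### 3.2 The Largest Penalty

Let $\lambda^*(n,m)$ be the supremum of the penalties reproduced by concave rules of degree $m$ on $\mathbb R^n$.

For $m=1$, the case $p=0$ of (1) reads $h-y\cdot\nabla h+\Delta h=|y|^2+c$. The operator on the left multiplies $\mathrm{He}_\gamma$ by $1-|\gamma|$. Hence $h$ equals $-|y|^2$ plus an affine function, and $\lambda^*(n,1)=2$. Our main result concerns higher degrees.

**Theorem 3.1.**

1. *For all $n$ and all $m\ge3$, each $\lambda$ with $2\le\lambda<\max\{3,\,2+(m-2)/n\}$ is reproduced by a strictly proper concave rule of degree $m$.*
2. *There is an absolute constant $C$ such that $\lambda^*(n,m)\le C(1+m/n)$ for all $n\ge8$ and all $m$.*
3. *If $3\le m_n=o(n)$, then $\lambda^*(n,m_n)\to3$.*

*In particular, for large $n$, the least degree of a concave rule reproducing BIC lies between two positive constant multiples of $n\log n$.*

Part 1 is proved in Section 4, and the upper bounds in Sections 5–7. Throughout, $W\sim\mathcal N(0,I_n)$ and
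$$T=|W|^2,\qquad X=|W_V|^2,\qquad A=|W_\perp|^2.$$

## 4 Attainable Penalties

Both constructions take $h$ to be a Bayes loss, the usual way of deriving a proper score from a decision problem (Dawid, 1986). A minimum of linear functions of $u$ is concave. When it is smooth, $K_u$ is the polynomial at which the minimum is attained.

### 4.1 Penalties Below Three

Fix $0\le\theta<1$. For $z\in\mathbb R^n$ and $b\in\mathbb R$ put
$$F_{z,b}(w)=\theta\,(|w|^2-z\cdot w-b)^2+(1-\theta)\,|w-z|^2.$$
The difference $F_{z,b}-F_{0,0}$ is cubic in $w$. Define
$$h(u)=\min_{z,b}u(F_{z,b}-F_{0,0}).$$
The function being minimised is quadratic in $(z,b)$, with leading part $\theta\,u\{(z\cdot w+b)^2\}+(1-\theta)|z|^2$. For $\theta>0$, take $\Omega$ to be the set where this form is positive definite. It is open and convex, it contains all distributions, and $h$ is smooth on it. For $\theta=0$ we recover $S_H$.

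Under $u=\mathcal N(r,P_V)$, with $r\perp V$, the expectation of $F_{z,b}$ is
$$\theta\{2p+|z_V|^2+(|r|^2+p-z\cdot r-b)^2\}+(1-\theta)\{p+|z-r|^2\}.$$
This is least at $z=r$, $b=p$. Now apply (3) with $g=\varphi_\mu$, so that $y=\mu+W$ and $r=\mu_\perp+W_\perp$. Apart from an additive constant,
$$S(\varphi_\mu,q_V)=\theta\,\mathrm E(X-p-\mu_\perp\!\cdot W)^2+(1-\theta)\,\mathrm E(X+|\mu_\perp|^2)=|\mu_\perp|^2+(1+\theta)p.$$
On the other hand, $\mathrm ER=|\mu_\perp|^2+n-p$. The score $S(y,q_V)$ is a polynomial in $y$, and so is determined by its expectations under all the $\varphi_\mu$. Hence (1) holds with $\lambda=2+\theta$.

### 4.2 Arbitrary Penalties

For an integer $k\ge1$ and $0\le\theta<1$, put $Q(w)=1-\theta+\theta|w|^{2k}/\mathrm ET^k$. On $\Omega=\{u:u(Q)>0\}$ define the generator
$$h(u)=\min_z u\{Q(w)(|z|^2-2z\cdot w)\}=-\frac{|u(wQ)|^2}{u(Q)},$$
which has degree $2k+1$. For $u=\mathcal N(r,P_V)$, symmetry under $w_V\mapsto-w_V$ shows that the minimiser is $z=r$.

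We have $\mathrm EQ(W)=1$. Since $\mathrm ET^{k+1}=(n+2k)\mathrm ET^k$, we also have $\mathrm E\{XQ(W)\}=p(1+2k\theta/n)$. So, apart from a constant,
$$S(\varphi_\mu,q_V)=\mathrm E\{Q(W)(X+|\mu_\perp|^2)\}=|\mu_\perp|^2+(1+2k\theta/n)p.$$
As before, (1) follows, now with $\lambda=2+2k\theta/n$. Take $k=\lfloor(m-1)/2\rfloor$.

To obtain strict propriety in either construction, start from a slightly larger penalty and take a convex combination with $S_H$. This proves part 1 of Theorem 3.1.

**Remark 4.1.** In both cases the $a_\gamma$ are rational functions of posterior moments, with denominators bounded away from zero. The domain therefore contains the predictive density of every prior whose posterior moments grow polynomially in $y$. This includes compactly supported priors, normal priors, flat priors on subspaces, and their finite mixtures.

## 5 Upper Bounds: Preparation

We shall use (1) only through two consequences for expected scores:
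$$D(\varphi_\mu,\varphi)\le|\mu|^2\quad\text{for all }\mu,\qquad D(\varphi,q_V)\ge(\lambda-1)p\quad\text{for all }V.\tag{4}$$
Under (1), both hold with equality.

### 5.1 Reduction to a Loss Function

Write $K(z,w)=K_{\delta_z}(w)$ and
$$B(w,z)=K(z,w)-K(w,w).$$
By (2), $B\ge0$. By (3) and (4),
$$\mathrm EB(W,W+U)\le\mathrm E|U|^2\quad\text{whenever $U$ is independent of }W.\tag{5}$$
We also have
$$(\lambda-1)p\le\mathrm EB(W,Z)\quad\text{whenever $(W_\perp,Z)$ is independent of }W_V.\tag{6}$$
To see this, let $u=\mathcal N(W_\perp,P_V)$, so that $D(\varphi,q_V)=\mathrm E\{K_u(W)-K(W,W)\}$. Given $(W_\perp,Z)$, the law of $W$ is $u$, and (2) gives $u(K_u)\le u\{K(Z,\cdot)\}$.

These properties survive averaging $K(Oz,Ow)$ over orthogonal matrices $O$, because (6) holds for every $V$. We may thus assume $K(Oz,Ow)=K(z,w)$.

Next subtract from $K(z,\cdot)$ its mean when $z$ has the law $\mathcal N(0,2I_n)$ conditioned on $|z|^2\le4n$. This preserves $B$ and the invariance. We then write
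$$B(w,z)=f(w)+K(z,w),\qquad f(w)=-K(w,w)\ge0,\tag{7}$$
where $f$ is radial.

The plan is to choose $Z$ so that, up to rotation, $(W,Z)$ resembles a pair $(W,W+U)$ as in (5). The resemblance will fail on rare events, and the degree $m$ limits how much $K$ can gain there.

### 5.2 Growth

For a polynomial $P$, let $\|P\|_\rho=\sup_w|P(w)|e^{-\rho|w|^2}$.

**Lemma 5.1.** *For $\rho,t>0$ there is $C=C(\rho,t)$ such that, for all $n$, $m$, $P\in\mathcal P_m$ and $a\in\mathbb R^n$,*
$$\|P\|_\rho\le C^me^{\rho(n+|a|^2)}\,\mathrm E|P(a+\sqrt t\,W)|.$$

*Proof.* We use two standard facts (see Janson, 1997). Put $\tilde P(x)=P(a+\sqrt t\,x)$. Gaussian hypercontractivity gives $\|\tilde P\|_{L^4}\le3^{m/2}\|\tilde P\|_{L^2}$, whence $\|\tilde P\|_{L^2}\le3^m\|\tilde P\|_{L^1}$ by Hölder's inequality. For $0<\kappa\le\frac12$, Mehler's formula gives
$$\sum_\gamma\kappa^{|\gamma|}\frac{\mathrm{He}_\gamma(x)^2}{\gamma!}=(1-\kappa^2)^{-n/2}e^{\kappa|x|^2/(1+\kappa)}\le e^{\kappa(n+|x|^2)}.$$
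By Cauchy–Schwarz, $|\tilde P(x)|\le\kappa^{-m/2}e^{\kappa(n+|x|^2)/2}\|\tilde P\|_{L^2}$. Take $x=(w-a)/\sqrt t$ and $\kappa=\min\{\frac12,\rho,\rho t\}$. ∎

The density of $v\chi^2_n$ can be written as
$$\chi_v(t)=\frac{b_n}{t}\exp\Big\{-nI\Big(\frac t{nv}\Big)\Big\},\qquad I(x)=\tfrac12(x-1-\log x),\tag{8}$$
where $b_n\sim(n/4\pi)^{1/2}$. Define $\omega(t)=\chi_1(t)$ for $t\le n$, and $\omega(t)=1$ for $t>n$.

**Lemma 5.2.** *For each $0<\rho\le1$ there are a constant $C_\rho$, depending only on $\rho$, and a function $\Xi\ge0$ with $\int_0^\infty\Xi\,\omega\le1$, such that*
$$|K(z,w)|\le C_\rho^m\,e^{\rho(n+|z|^2+|w|^2)}\,\Xi(|z|^2).$$

*Proof.* We first show that, for each $v>1$,
$$\mathrm E\big\{\|K(Z_0,\cdot)\|_\rho\,e^{-\rho|Z_0|^2}\big\}\le C(v,\rho)^m\,e^{\rho n},\qquad Z_0\sim\mathcal N(0,vI_n).\tag{9}$$
We join $Z_0$ to an independent copy $\tilde Z$ by small rotations, a device due to Maurey and Pisier (Pisier, 1986). Choose $J$ with $v\cos(\pi/2J)\ge1$, and set
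$$Z_j=Z_0\cos\frac{j\pi}{2J}+\tilde Z\sin\frac{j\pi}{2J}\quad(j\le J),\qquad Z_{J+1}=\frac{\tilde Z}v+\Big(2-\frac1v\Big)^{1/2}G,$$
where $G$ is an independent standard normal vector. Then $Z_{J+1}\sim\mathcal N(0,2I_n)$ is independent of $Z_0$.

For each consecutive pair, the $2\times2$ covariance matrix of corresponding coordinates remains positive definite when 1 is subtracted from every entry. The pair can therefore be represented as $(W+U,W+U')$, where $(U,U')$ is non-degenerate normal and independent of $W$. In this representation, $B\ge0$ and (5) give
$$\mathrm E|K(Z_j,W)-K(Z_{j+1},W)|\le\mathrm EB(W,Z_j)+\mathrm EB(W,Z_{j+1})\le2vn.$$

Given the pair, $W$ has law $\mathcal N(a_j,t_jI_n)$. Here $t_j>0$, $a_j$ is a linear combination of the pair, and $t_j$ and the coefficients depend only on $v$. So $|a_j|^2\le C_1\Sigma$, where $\Sigma=|Z_0|^2+|\tilde Z|^2+|Z_{J+1}|^2$ and $C_1=C_1(v)$. Apply Lemma 5.1 conditionally, with a parameter $\rho'\le\rho$, and sum over $j$:
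$$\mathrm E\big\{\|K(Z_0,\cdot)-K(Z_{J+1},\cdot)\|_\rho\,e^{-C_1\rho'\Sigma}\big\}\le C(v,\rho')^m\,n\,e^{\rho'n}.$$

Restrict to the event $|Z_{J+1}|^2\le4n$, which has probability at least $\frac12$. There $\mathrm E(|\tilde Z|^2\mid Z_0,Z_{J+1})\le(1+v)n$, so Jensen's inequality gives
$$\mathrm E(e^{-C_1\rho'\Sigma}\mid Z_0,Z_{J+1})\ge e^{-C_1\rho'\{|Z_0|^2+(5+v)n\}}.$$
By our normalisation, $K(Z_{J+1},\cdot)$ has mean zero on this event. Convexity of the norm now yields (9), on taking $\rho'$ small enough.

Next let $v_k=(1+\rho)^k$ for $1\le k\le k_0$, where $v_{k_0}\ge1/\rho$. For $t\le n$ we have $\chi_1(t)\le e^{\rho n/2}\chi_{v_1}(t)$. For $t>n$ there is a $k$ with $nI(t/nv_k)\le\rho t/2$: take the first $k$ with $nv_k\ge t$, or $k_0$ if there is none. Hence, by (8),
$$\omega(t)\le C(\rho)\,e^{\rho(n+t)}\sum_k\chi_{v_k}(t).$$
By invariance, $\|K(z,\cdot)\|_\rho=\xi(|z|^2)$ for some function $\xi$. Summing (9) over the $v_k$ gives $\int\xi(t)e^{-2\rho t}\omega(t)\,dt\le C(\rho)^me^{2\rho n}$. This proves the lemma with $2\rho$ in place of $\rho$, which suffices. ∎

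We shall apply the lemma as follows. Given a random vector $Z$ and an event $\mathcal E$, let $\psi(t)$ be the density of the measure $\mathrm E\{e^{\rho(|Z|^2+T)};\ \mathcal E,\ |Z|^2\in dt\}$. Then
$$\mathrm E\{|K(Z,W)|;\mathcal E\}\le C_\rho^m\,e^{\rho n}\,\sup_t\frac{\psi(t)}{\omega(t)}.\tag{10}$$

### 5.3 Choice of $Z$

By invariance, $B(W,Z)$ is a function of $T$ and of
$$x=(Z-W)\cdot W/|W|,\qquad d=|Z-W|^2.$$
Suppose first that $Z-W$ is independent of $W$ and uniform on the sphere of squared radius $d$. Then $x$ is independent of $T$, with density
$$\pi_d(x)=\frac{c_n}{\sqrt d}\Big(1-\frac{x^2}d\Big)^{(n-3)/2}\ge\frac{c_n}{\sqrt d}\exp\Big\{-\frac{nx^2}{2(d-x^2)}\Big\}\qquad(x^2<d),\tag{11}$$
where $c_n\sim(n/2\pi)^{1/2}$.

Now fix $V$ with $1\le p\le n-2$, and put $\epsilon=p/n$, $\alpha=1/(1-\epsilon)$ and $\beta=X/T$. Then $\beta$ is independent of $T$ and has the Beta$(p/2,(n-p)/2)$ distribution. Let $e$ be a unit vector orthogonal to $V$ and to $W_\perp$, chosen as a measurable function of $W_\perp$. In (6) we take
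$$Z=\alpha W_\perp+N\,W_\perp/|W_\perp|+\sqrt H\,e,$$
where $N,H\ge0$ and $W$ are independent. Direct calculation gives
$$\begin{aligned}x&=-\alpha\sqrt T(\beta-\epsilon)+N\sqrt{1-\beta},\\ d&=\{(\alpha-1)\sqrt A+N\}^2+X+H,\\ |Z|^2&=(\alpha\sqrt A+N)^2+H.\end{aligned}\tag{12}$$

## 6 Upper Bound: Arbitrary Degree

Let $n\ge8$ and $p=\lfloor n/2\rfloor$, so that $\alpha\le2$. Put $L=C_0(n+m)$, with $C_0\ge1$ to be chosen. Take $N$ uniform on $[0,\sqrt{L/n}]$ and $H$ uniform on $[12L,24L]$. In this section $C$ denotes absolute constants that do not depend on $C_0$.

**The event $T\le L$.** Here (12) gives $x^2\le4L$ and $12L\le d\le28L$. Given $T$ and $\beta$, the density of $x$ is at most $\{n/(L(1-\beta))\}^{1/2}$. It vanishes unless $2|\beta-\epsilon|\ge|x|/\sqrt L-n^{-1/2}$.

We have $\mathrm E(1-\beta)^{-1}=(n-2)/(n-p-2)\le3$. A Beta$(a,b)$ variable is sub-Gaussian with variance proxy $1/\{4(a+b+1)\}$ (Marchal and Arbel, 2017), so
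$$\Pr(|\beta-\epsilon|\ge t)\le2e^{-nt^2}.\tag{13}$$
Use Cauchy–Schwarz and the inequality $(a-b)_+^2\ge a^2/2-b^2$. It follows that the density of $x$ given $T$ is at most $C\sqrt{n/L}\exp(-nx^2/16L)$. Since $d-x^2\ge8L$, (11) bounds this by $C\pi_d(x)$, for every $d\in[12L,28L]$.

Given $W$ and $N$, the density of $d$ is at most $1/(12L)$. So, given $T\le L$, the law of $(x,d)$ is at most $C$ times its law under an independent spherical shift whose squared length is uniform on $[12L,28L]$. As $B\ge0$, (5) gives
$$\mathrm E\{B(W,Z);T\le L\}\le CL.$$

**The event $T>L$.** Here $B(W,Z)\le|K(Z,W)|+|K(W,W)|$. We apply (10) to each term with $\rho=1/140$. Both $|Z|^2$ and $T$ exceed $n$, so $\omega=1$.

For the first term, $|Z|^2\le34T$, and the density of $|Z|^2$ given $W$ is at most 1. Hence
$$\psi(t)\le\mathrm E(e^{T/4};T>L)\le e^{-L/8}\,\mathrm Ee^{3T/8}=2^ne^{-L/8}.$$
For the second term, $\psi(t)\le e^{-L/8}e^{3t/8}\chi_1(t)=2^ne^{-L/8}\chi_4(t)\le2^ne^{-L/8}$.

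The total contribution is at most $2C_\rho^m(2e)^ne^{-L/8}$, which is below 1 for a large absolute $C_0$. Thus (6) gives $(\lambda-1)\lfloor n/2\rfloor\le CC_0(n+m)+1$. This proves part 2 of Theorem 3.1.

## 7 Upper Bound: Degree $o(n)$

Consider a sequence of rules satisfying (4), with $m=o(n)$. Fix $\epsilon_0,\eta\in(0,\frac1{10})$, and put $p=\lfloor\epsilon_0n\rfloor$ and $s=\alpha p$. Take $N=0$ and $H$ uniform on $[(1+\eta)s,(1+2\eta)s]$.

We compare $Z$ with $Z'=W+U$. Here $U$ is spherically symmetric and independent of $W$, and $|U|^2$ is uniform on
$$\mathcal J=[(2+\eta-\eta^2)s,\ (2+2\eta+\eta^2)s]\subset[p,n].$$
For a small fixed $\delta>0$, define
$$\mathcal A=\{|T/n-1|\le\delta\},\qquad\mathcal B=\{|\beta-\epsilon|\le\delta\},\qquad\mathcal E=(\mathcal A\cap\mathcal B)^c.$$
We take $n$ large throughout. Implied constants may depend on $\epsilon_0$ and $\eta$.

### 7.1 The Main Term

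At $T=n$ and $\beta=\epsilon$, (12) gives $d-H=s$. So for small $\delta$ we have $|d-H-s|\le\eta^2s$ on $\mathcal A\cap\mathcal B$, and hence $d\in\mathcal J$. Given $W$, the density of $d$ is at most $1/(\eta s)=(1+2\eta)/|\mathcal J|$.

By Stirling's formula and Taylor expansion of the exponent, the density of $\beta$ on $\mathcal B$ is
$$\{1+O(\delta)+o(1)\}\Big\{\frac n{4\pi\epsilon(1-\epsilon)}\Big\}^{1/2}\exp\Big[-\{1+O(\delta)\}\frac{n(\beta-\epsilon)^2}{4\epsilon(1-\epsilon)}\Big].$$
On $\mathcal A\cap\mathcal B$, the density of $x=-\alpha\sqrt T(\beta-\epsilon)$ given $T$ is therefore
$$\{1+O(\delta)+o(1)\}\Big(\frac n{4\pi s}\Big)^{1/2}\exp\Big[-\{1+O(\delta)\}\frac{nx^2}{4s}\Big].$$

Here $x^2=O(\delta^2n)$. For small $\delta$, it follows that $d-x^2\ge(2+\eta/2)s$ for all $d\in\mathcal J$, and the exponential factor is at most that in (11). Also $d/2s\le1+\eta+\eta^2/2$. We may thus fix $\delta$ so that this density is at most $(1+\eta)\pi_d(x)$ for all $d\in\mathcal J$. Consequently
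$$\mathrm E\{B(W,Z);\mathcal A\cap\mathcal B\}\le(1+\eta)(1+2\eta)\,\mathrm E\{B(W,Z');\mathcal A\}.\tag{14}$$

### 7.2 The Remainder

The contribution of $f$ on $\mathcal A^c$ need not be small, but it is the same for $Z$ and $Z'$. By (7) and the independence of $T$ and $\beta$,
$$\mathrm E\{B(W,Z);\mathcal E\}\le\mathrm E\{B(W,Z');\mathcal A^c\}+r_1+r_2+r_3,\tag{15}$$
where
$$r_1=\Pr(\mathcal B^c)\,\mathrm E\{f(W);\mathcal A\},\quad r_2=\mathrm E\{|K(Z,W)|;\mathcal E\},\quad r_3=\mathrm E\{|K(Z',W)|;\mathcal A^c\}.$$

By (13) and Chernoff's bound, $\Pr(\mathcal E)\le e^{-cn}$ for some $c>0$. We shall bound each $r_i$ by $C_\rho^m\exp\{-c'n+O(\rho)n\}$, with $c'>0$ independent of $\rho$. Since $m=o(n)$, fixing $\rho$ small will then give $r_i\to0$.

**The term $r_1$.** Apply (10) with $Z=W$ on $\mathcal A$. There $T\le2n$, and $\chi_1\le\omega$. Hence $r_1\le C_\rho^me^{-cn+5\rho n}$.

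**The term $r_2$.** We have $|Z|^2=\alpha^2A+H\le2(T+n)$, and the density of $|Z|^2$ given $W$ is at most 1. For $t>n$, Cauchy–Schwarz gives
$$\psi(t)/\omega(t)\le\mathrm E\{e^{3\rho(T+n)};\mathcal E\}\le e^{-cn/2+O(\rho)n}.$$

Now let $t\le n$. We have $H\ge p+1$, and the density of $\alpha^2A$ increases on $[0,n]$. So the density of $|Z|^2$ vanishes for $t<p+1$, and otherwise is at most
$$\frac{b_{n-p}}{t-p}\exp\{-(n-p)I(\tau/\alpha^2)\},\qquad\tau=\frac{t-p}{n-p}\le1.$$
The identity $I(ab)=I(a)+I(b)+\frac12(1-a)(1-b)$ gives $I(\tau/\alpha^2)\ge I(\tau)+I(\alpha^{-2})$. Convexity gives $(n-p)I(\tau)\ge nI(t/n)$. The density is thus at most
$$O(n)\,e^{-(n-p)I(\alpha^{-2})}\,\omega(t),$$
and $I(\alpha^{-2})$ has a positive limit.

When $|Z|^2\le n$ we have $T\le n+X$, with $X$ independent of $Z$. The exponential weight in $\psi$ therefore contributes only a factor $e^{O(\rho)n}$. The required bound follows from (10).

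**The term $r_3$.** Choose $0<\kappa\le\frac12$ with $\kappa^2\le c/4$. For $t>(1-\kappa)n$, (8) gives $\omega(t)\ge n^{-1}e^{-cn/4}$. Given $W$ and $d=|U|^2$, the density of $|Z'|^2=T+2\sqrt T\,x+d$ is at most $c_n/(2\sqrt{Td})=O(T^{-1/2})$. So, by Cauchy–Schwarz,
$$\psi(t)\le O(1)\,\mathrm E\{T^{-1/2}e^{3\rho(T+n)};\mathcal A^c\}\le e^{-cn/2+O(\rho)n},$$
which suffices in this range.

For $t=|z|^2\le(1-\kappa)n$, the density of $Z'$ at $z$ is
$$\varphi(z)\,\mathrm Ee^{z\cdot U-|U|^2/2}\le\varphi(z)\,\mathrm Ee^{|U|^2(t/n-1)/2}\le e^{-\kappa p/2}\varphi(z).$$
Here we used $\mathrm Ee^{a\cdot\Theta}\le e^{|a|^2/2n}$ for $\Theta$ uniform on the unit sphere. In this range $T\le4n$, so $\psi(t)/\omega(t)\le e^{-\kappa p/2+5\rho n}$. Again (10) gives the required bound.

### 7.3 Conclusion

Adding (14) and (15), and using (5) and (6), we obtain
$$(\lambda-1)p\le(1+\eta)(1+2\eta)(2+3\eta)\,\alpha p+o(1).$$
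Let $n\to\infty$ and then $\eta\to0$. This gives
$$\limsup\lambda\le1+\frac2{1-\epsilon_0}.\tag{16}$$
Finally let $\epsilon_0\to0$. Together with Section 4.1, this proves part 3 of Theorem 3.1.

**Remark 7.1.** The bound (16) uses only the null model and the models of dimension $\lfloor\epsilon_0n\rfloor$. The limit 3 therefore persists if (1) is required only for models whose dimension is at most some fixed positive fraction of $n$.

## 8 A Fixed Design

A rule tailored to one design can do with far fewer derivatives. Take the rule of Section 4.2 with $n=1$, apply it to each coordinate with the others held fixed, and add the results. The sum has order at most $4k+2$. It satisfies (1) for all *coordinate* subspaces, with any chosen $\lambda\in[2,2+2k)$. Every nested sequence of models consists of coordinate subspaces in a suitable orthonormal basis. So, for a given nested sequence, order $O(\log n)$ suffices for BIC.

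This rate is optimal, even without a concave generator. Call a density *spliced* if it is proportional to $g(y_1)\exp(-\frac12\sum_{i>1}y_i^2)$, where $g>0$ is of class $C^\ell$ and the line divides into finitely many intervals, on each of which $g$ is either constant or a finite positive combination of unit-variance normal densities.

**Theorem 8.1.** *Let $S(y,q)$ be a function of the ratios $\partial^\gamma q(y)/q(y)$ with $|\gamma|\le\ell$, where $\ell\ge1$. Suppose that $S$ is proper, with finite expected scores, on the spliced densities. If $V$ is the first coordinate axis and $S(y,q_V)-S(y,\varphi)=\lambda-y_1^2$ for all $y$, then $\lambda\le24\ell$.*

*Proof.* Take the Gauss quadrature rule for $\mathcal N(0,1)$ with $\lfloor\ell/2\rfloor+1$ nodes $t_j$ and weights $w_j>0$. It is symmetric, it reproduces the moments up to order $\ell$, and it overestimates no even moment. Its nodes satisfy $|t_j|\le a:=\sqrt{2\ell}$ (Szegő, 1975). Hence
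$$g(t)=e^{-t^2/2}\sum_jw_je^{tt_j}$$
is even, is at most 1, and equals $1+O(t^{\ell+1})$ near 0.

The function $g$ is a positive combination of the $\mathcal N(t_j,1)$ densities, with total mass $G$, say. Each of these densities gives $[-a,a]$ probability above $0.4$, so $G\le5a$.

Cut $g$ at the origin and insert a plateau: put $\tilde g(t)=1$ for $|t|\le a$, and $\tilde g(t)=g(|t|-a)$ otherwise. Then $\tilde g$ is of class $C^\ell$. Let $q$ and $\tilde q$ be the products of $g(y_1)$ and $\tilde g(y_1)$ with the standard normal density of the other coordinates. Define
$$\Gamma(q)=\int q(y)\{S(y,q_V)-S(y,q)\}\,dy.$$
For $\tilde q$ the integrand vanishes on the plateau. Location invariance therefore gives $\Gamma(\tilde q)=\Gamma(q)$.

Propriety, applied to each normal component of $q$, gives $\Gamma(q)\le(\lambda-1)G$. Propriety, applied to $\tilde q$ against $\varphi$, gives
$$\Gamma(\tilde q)\ge\int\tilde g(t)(\lambda-t^2)\,dt\ge\lambda(G+2a)-\tfrac23a^3-(4a^2+2)G.$$
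Combining these, $2a\lambda\le\frac23a^3+(4a^2+1)G$. Thus $\lambda\le\frac{31}3a^2+\frac52\le24\ell$. ∎

## 9 Discussion

The penalty 2 is not forced by homogeneity and propriety. The Hyvärinen discrepancy charges a true model for the mean of a $\chi^2_p$ variable. The rules of Section 4.1 charge it, in the limit, for the variance, which is twice as large, and this raises the penalty to 3. Among concave rules that serve all designs, nothing more is gained asymptotically until the degree is comparable with $n$. The degree of order $n\log n$ needed for BIC is a strong reason to score prequentially when a logarithmic penalty is wanted.

Our bounds concern penalised sums of squares and, through (4), expected scores. They do not exclude consistency in probability by other means. For example, take $h(u)=-|u(w)|^k$ with $k$ even, a multivariate form of the power rules of Parry et al. (2012) and a case of the radial rules of Ehm (2011). It gives
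$$S(y,q_V)=R^{k/2-1}\{(k-1)R-k(n-p+k-2)\}.$$
Let $\sqrt n\ll k\ll n$, and consider a fixed finite nested family, of bounded dimensions, that includes a true model. Suppose each false model lies at squared distance at least $cn$ from the true mean, for some $c>0$. With probability tending to 1, the false models then have positive scores, and the true models have $R<n+k/2$. In that range the score is negative, decreasing in $R$ and increasing in $p$, so the smallest true model is selected. This rule is consistent, but among true models it rewards the worse fit.

Several questions remain. We have not found the limit of $\lambda^*(n,2)$, which lies asymptotically between 2 and 3. For proper local rules with no concave generator, we have only the bound of Theorem 8.1. The same is true if (1) is required for all designs but only in bounded dimension. The case of unknown variance also remains to be studied.
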